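# A Short Convergence Proof for Direct Babel Function Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Lin (2018) construct incoherent dictionaries by minimizing the Babel function with an augmented Lagrange multiplier method. Their main theorem states that if the iterates are bounded and the inner tolerances tend to zero, then an accumulation point satisfying a linear independence condition is a KKT point. We give a short proof of this theorem, with normal cones understood in the usual limiting sense. The rank and semidefiniteness constraints enter only through one identity, obtained by differentiating a congruence. The identity bounds the multipliers directly, and feasibility and stationarity follow from that bound. The same estimate shows that the iterates are always bounded, so this assumption can be deleted. Separately, we give a short proof that the proximal operation used by the method can be computed exactly in $O(n^2\log n)$ operations for $n$ atoms.

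**Keywords:** Incoherent dictionaries, Babel function, augmented Lagrange multiplier method, KKT point, proximal operation.

## 1. Introduction

Sparse recovery works best when the atoms of a dictionary are nearly orthogonal. Let $\mathbf D\in\mathbb R^{m\times n}$ have unit columns $\mathbf d_1,\dots,\mathbf d_n$. Its mutual coherence is the largest of the numbers $|\langle\mathbf d_i,\mathbf d_j\rangle|$ with $i\ne j$. The Babel function of Tropp (2004),
$$B(p)=\max_{|J|=p}\ \max_{i\notin J}\ \sum_{j\in J}|\langle \mathbf d_i,\mathbf d_j\rangle|,$$
takes $p$ correlations into account at once and gives sharper recovery guarantees.

Li and Lin (2018) minimize $B(p)$ over Gram matrices by an augmented Lagrange multiplier method called ALM-BF. Its convergence theorem is their Theorem 2. The apparent obstacle to proving it is the set of positive semidefinite matrices of rank at most $m$, which is neither convex nor smooth. The following example shows how little we need to know about this set.

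### 1.1. Unrestricted Dictionaries: An Example

Suppose that the atoms are restricted only by their length. Let $\mathbf W=\mathbf D^T\mathbf D$, and let $\boldsymbol\Lambda$ be the multiplier of the constraint that ties $\mathbf W$ to the objective. At a stationary point, the off-diagonal entries of $\boldsymbol\Lambda$ come from a subgradient of a norm, so they are bounded. Replacing $\mathbf D$ by $\mathbf D(\mathbf I+t\mathbf A)$ preserves the rank bound, and differentiation at $t=0$ gives $\mathbf W(\boldsymbol\Lambda+\boldsymbol\Lambda^T)=\mathbf 0$. The diagonal of this equation reads
$$2\mathbf W_{ii}\boldsymbol\Lambda_{ii}=-\sum_{j\neq i}\mathbf W_{ij}(\boldsymbol\Lambda_{ij}+\boldsymbol\Lambda_{ji}).$$
So the diagonal multipliers are controlled as long as no atom vanishes. The computation does not use feasibility, and it tolerates bounded errors. We will apply it to the iterates themselves.

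### 1.2. Previous Work

The classical analyses of Conn et al. (1991) and Andreani et al. (2008) concern smooth constraints. Li and Lin (2018) state that they go beyond these by using the normal cones of their two constraint sets. Their proof is not in the main text, and we have not had access to their supplementary material. We therefore compare with the general theory, and we cannot exclude overlap with individual steps of theirs.

Jia et al. (2023) and De Marchi et al. (2023) treat nonconvex set constraints. A proof assembled from this theory has three stages. One shows that the limit is feasible, verifies a regularity condition there, and then passes from asymptotic to exact stationarity. The normal cone needed in the first two stages was computed by Tam (2017, Theorem 3.12), through sparse vectors and a transfer principle for spectral sets. Kanzow and Krüger (2026) bound the multipliers directly. Their bound requires a feasible limit and a locally Lipschitz objective, which excludes the indicator function of a rank constraint.

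Several ideas below are borrowed. The passage from bounded multipliers to a KKT point is standard (see Kanzow and Krüger, 2026, Theorem 3.4). So is the use of a qualification condition at a limit not yet known to be feasible (see, e.g., Birgin et al., 2026). Our Lemma 2 is a weak consequence of Tam's formula. We prove it by varying a factor of the Gram matrix, in the spirit of Burer and Monteiro (2003). Boumal et al. (2020) solve for the multipliers of factorized semidefinite programs under the same kind of independence condition.

For the proximal operation, Li and Lin pass to the dual norm and analyze two nested projections. We use instead the variational formula for the sum of the largest entries (Rockafellar and Uryasev, 2000; Ogryczak and Tamir, 2003). For a single vector, solutions described by two thresholds are known (Wu et al., 2014; Roth and Cui, 2023; Pan and Yan, 2025). Coupling the rows by a scalar search follows Quattoni et al. (2009) and Li and Lin.

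### 1.3. Contributions

1. We prove the convergence theorem of Li and Lin under their tolerance and independence assumptions (Theorem 1). One linear estimate, equation (4), replaces the three stages above. The proof needs no formula for the normal cone of the rank constraint, no eigenvalue decomposition, no separate study of infeasible limits and no normalization of divergent multipliers.

2. We show that the trace of the same estimate bounds the iterates (Proposition 3). Thus their boundedness assumption is redundant, and accumulation points always exist.

3. We rederive their $O(n^2\log n)$ bound for the proximal operation from the sublevel sets of one convex function of one variable (Theorem 4). This part is independent of the first two.

## 2. The Method and Its Convergence Theorem

In this section, we fix the notation and state the main result. Matrix spaces carry the Frobenius inner product and its norm $\|\cdot\|$. For $1\le p\le n$, let $\|\mathbf x\|_{max_p}$ be the sum of the $p$ largest absolute entries of $\mathbf x\in\mathbb R^n$. Define the norm
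$$f(\mathbf X)=\|\mathbf X\|_{\infty,max_p}=\max_i\|\mathbf X_{i,:}\|_{max_p}.$$
Then $B(p)=f(\mathbf D^T\mathbf D-\mathbf I)$ for $p<n$.

Let $\mathbf V\in\mathbb R^{n\times r}$ have orthonormal columns, spanning the space to which the rows of $\mathbf D$ are restricted. Write $\mathbf v_i=\mathbf V_{i,:}^T$, and let
$$\Pi=\{\mathbf Y\in\mathbb R^{n\times n}:\mathbf Y_{ii}=0\ \ \forall i\},\qquad \Omega=\{\mathbf W\in\mathbb R^{r\times r}:\mathbf W=\mathbf W^T\succeq0,\ \operatorname{rank}\mathbf W\le m\}.$$
The problem, numbered (5) by Li and Lin, is
$$\min_{\mathbf X,\ \mathbf Y\in\Pi,\ \mathbf W\in\Omega} f(\mathbf X)\quad s.t.\quad \mathbf R_1:=\mathbf X-\mathbf Y=\mathbf 0,\quad \mathbf R_2:=\mathbf Y-\mathbf V\mathbf W\mathbf V^T+\mathbf I=\mathbf 0.\tag{1}$$
With $\delta$ denoting indicator functions, its augmented Lagrangian is
$$L_\rho=f(\mathbf X)+\delta_\Pi(\mathbf Y)+\delta_\Omega(\mathbf W)+\sum_{j=1}^2\Big(\langle\boldsymbol\Lambda_j,\mathbf R_j\rangle+\frac\rho2\|\mathbf R_j\|^2\Big).$$

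> **Algorithm 1** (ALM-BF; Li and Lin, 2018)
>
> Choose $0<\varpi<1$, $\gamma>1$, $\rho^0>0$, $\underline\Lambda<\overline\Lambda$, and initial variables and multipliers. For $k=0,1,2,\dots$:
>
> **Step 1.** Find $(\mathbf X^{k+1},\mathbf Y^{k+1},\mathbf W^{k+1})$ at which $L_{\rho^k}$, with multipliers $\boldsymbol\Lambda_1^k,\boldsymbol\Lambda_2^k$, has a subgradient $(\boldsymbol\sigma_1^{k+1},\boldsymbol\sigma_2^{k+1},\boldsymbol\sigma_3^{k+1})$ of norm at most $\epsilon_k$.
>
> **Step 2.** For $j=1,2$, set $\hat{\boldsymbol\Lambda}_j^{k+1}=\boldsymbol\Lambda_j^k+\rho^k\mathbf R_j^{k+1}$. Clip its entries to $[\underline\Lambda,\overline\Lambda]$ to obtain $\boldsymbol\Lambda_j^{k+1}$.
>
> **Step 3.** If $\|\mathbf R_j^{k+1}\|\le\varpi\|\mathbf R_j^k\|$ for both $j$, set $\rho^{k+1}=\rho^k$. Otherwise set $\rho^{k+1}=\gamma\rho^k$.

Li and Lin carry out Step 1 by proximal alternating minimization, stopped by exactly this test. We use only the test, so the results hold for their inner solver and for any other.

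Subgradients and normals are the limiting ones, as in the framework of Bolte et al. (2014) that Li and Lin use. A matrix $\mathbf N$ is a *regular normal* to $\Omega$ at $\mathbf W\in\Omega$ if $\langle\mathbf N,\mathbf W'-\mathbf W\rangle\le o(\|\mathbf W'-\mathbf W\|)$ for $\mathbf W'\in\Omega$. The cone $N_\Omega(\mathbf W)=\partial\delta_\Omega(\mathbf W)$ consists of the limits of regular normals at points tending to $\mathbf W$. The normals to the subspace $\Pi$ are the diagonal matrices. A feasible point of (1) is a *KKT point* if there are $\boldsymbol\Lambda_1,\boldsymbol\Lambda_2$ such that
$$-\boldsymbol\Lambda_1\in\partial f(\mathbf X),\qquad \boldsymbol\Lambda_1-\boldsymbol\Lambda_2\text{ is diagonal},\qquad \mathbf V^T\boldsymbol\Lambda_2\mathbf V\in N_\Omega(\mathbf W).\tag{2}$$

**Theorem 1** *Let $\epsilon_k\to0$, and let $(\mathbf X^*,\mathbf Y^*,\mathbf W^*)$ be an accumulation point of a sequence generated by Algorithm 1. If the matrices $\mathbf W^*\mathbf v_i\mathbf v_i^T$, $i=1,\dots,n$, are linearly independent, then $(\mathbf X^*,\mathbf Y^*,\mathbf W^*)$ is a KKT point of problem (1).*

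This is Theorem 2 of Li and Lin without the assumption that the sequence is bounded. As in their statement, the limit is not assumed to be feasible, the rank of $\mathbf W^*$ may be below $m$, and $\rho^k$ may diverge. When $\mathbf V=\mathbf I$, the independence condition says that no atom of the limit vanishes, as in Section 1.1.

## 3. Proof of the Convergence Theorem

In this section, we prove Theorem 1 and then show that the iterates are bounded. We use three basic rules (Rockafellar and Wets, 1998, Chapters 6, 8 and 10):

- Adding a $C^1$ function shifts the subdifferential by its gradient.
- The subdifferential of a sum of proper lower semicontinuous functions of separate variables is the product of their subdifferentials.
- The graphs of $\partial f$ and $N_\Omega$ are closed.

**Lemma 2** *If $\mathbf N\in N_\Omega(\mathbf W)$, then $\mathbf W(\mathbf N+\mathbf N^T)=\mathbf 0$.*

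**Proof** The identity survives limits, so we may assume that $\mathbf N$ is a regular normal. For any $\mathbf A\in\mathbb R^{r\times r}$, the curve $(\mathbf I+t\mathbf A)^T\mathbf W(\mathbf I+t\mathbf A)$ stays in $\Omega$ for both signs of $t$. Hence $\mathbf N$ is orthogonal to its velocity at $t=0$:
$$0=\langle\mathbf N,\mathbf A^T\mathbf W+\mathbf W\mathbf A\rangle=\langle\mathbf W(\mathbf N+\mathbf N^T),\mathbf A\rangle.$$
Since $\mathbf A$ is arbitrary, the identity follows. ■

**Proof of Theorem 1** Constants in $O(\cdot)$ do not depend on $k$. By the first two rules, Step 1 says that for $k\ge1$,
$$\boldsymbol\sigma_1^k-\hat{\boldsymbol\Lambda}_1^k\in\partial f(\mathbf X^k),\qquad \boldsymbol\sigma_2^k+\hat{\boldsymbol\Lambda}_1^k-\hat{\boldsymbol\Lambda}_2^k\text{ is diagonal},\qquad \boldsymbol\sigma_3^k+\mathbf V^T\hat{\boldsymbol\Lambda}_2^k\mathbf V\in N_\Omega(\mathbf W^k),\tag{3}$$
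where $\boldsymbol\sigma_1^k,\boldsymbol\sigma_2^k,\boldsymbol\sigma_3^k\to\mathbf 0$. We read these relations from left to right.

The subgradients of a norm are bounded, so $\hat{\boldsymbol\Lambda}_1^k=O(1)$. Therefore $\hat{\boldsymbol\Lambda}_2^k=\operatorname{Diag}(\mathbf u^k)+O(1)$, where $\mathbf u^k$ is its diagonal. The normal in the third relation is then the symmetric matrix $\sum_iu_i^k\mathbf v_i\mathbf v_i^T$ plus $O(1)$, and Lemma 2 gives
$$\sum_{i=1}^n u_i^k\,\mathbf W^k\mathbf v_i\mathbf v_i^T=O(\|\mathbf W^k\|).\tag{4}$$

Pass to a subsequence converging to $(\mathbf X^*,\mathbf Y^*,\mathbf W^*)$. The linear maps $\mathbf u\mapsto\sum_iu_i\mathbf W^k\mathbf v_i\mathbf v_i^T$ converge to a map that is injective by hypothesis. Their least singular values thus have a positive limit, and (4) shows that $\mathbf u^k$ is bounded. So both multipliers are bounded on the subsequence, and after refining it we have $\hat{\boldsymbol\Lambda}_j^k\to\boldsymbol\Lambda_j^*$. Taking the limit in (3) gives (2).

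It remains to check feasibility. The sets $\Pi$ and $\Omega$ are closed. If $\rho^k$ is eventually constant, Step 3 makes both residuals tend to zero geometrically. Otherwise $\rho^k\to\infty$, and since the clipped multipliers are bounded,
$$\mathbf R_j^k=(\hat{\boldsymbol\Lambda}_j^k-\boldsymbol\Lambda_j^{k-1})/\rho^{k-1}\to\mathbf 0$$
on the subsequence. ■

### 3.1. Boundedness of the Iterates

The proof of Theorem 1 is now complete. Estimate (4) was obtained for all $k\ge 1$, before the accumulation point was used, and it has a second consequence.

**Proposition 3** *If $\epsilon_k\to0$, then every sequence $(\mathbf X^k,\mathbf Y^k,\mathbf W^k)$ generated by Algorithm 1 is bounded.*

**Proof** Fix $k\ge1$. Put $g_i=\mathbf v_i^T\mathbf W^k\mathbf v_i\ge0$ and $g=\sum_ig_i=\operatorname{tr}\mathbf W^k\ge\|\mathbf W^k\|$. The trace of (4) is $\sum_iu_i^kg_i=O(g)$. Since $\mathbf Y^k_{ii}=0$, Step 2 gives $u_i^k=\rho^{k-1}(1-g_i)+O(1)$. Hence, for a constant $C$,
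$$\frac{g^2}{n}-g\le\sum_i g_i(g_i-1)\le\frac{Cg}{\rho^{k-1}}\le\frac{Cg}{\rho^0}.$$
Thus $g\le n(1+C/\rho^0)$, so $\mathbf W^k$ and $\mathbf u^k/\rho^{k-1}$ are bounded. It follows that both residuals $\mathbf R_j^k=(\hat{\boldsymbol\Lambda}_j^k-\boldsymbol\Lambda_j^{k-1})/\rho^{k-1}$ are bounded, and therefore so are $\mathbf Y^k$ and $\mathbf X^k$. ■

## 4. The Proximal Operation

In this section, we treat the remaining ingredient of ALM-BF, the proximal operation that its inner solver uses to update $\mathbf X$.

**Theorem 4** (Li and Lin, 2018) *For $\mathbf Z\in\mathbb R^{n\times n}$ and $c>0$, the minimizer of $cf(\mathbf X)+\frac12\|\mathbf X-\mathbf Z\|^2$ can be computed exactly with $O(n^2\log n)$ arithmetic operations and comparisons.*

Sign changes and permutations within rows are isometries that preserve $f$. So after sorting we may assume that each row $\mathbf z$ of $\mathbf Z$ satisfies $z_1\ge\dots\ge z_n\ge z_{n+1}:=0$. For such a row, define
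$$F(\theta)=p\theta+\sum_{j=1}^n(z_j-\theta)_+,\qquad\theta\ge0.$$
The slope of $F$ is $p$ minus the number of entries above $\theta$. Thus $F$ strictly decreases on $[0,z_{p+1}]$, equals $\|\mathbf z\|_{max_p}$ on $[z_{p+1},z_p]$, and strictly increases afterwards.

The minimizer will remove from each entry of the row its part between two levels $a\le b$. The next lemma supplies these levels.

**Lemma 5** *For each row, one can compute in $O(n\log n)$ operations two continuous piecewise linear functions $0\le a(s)\le b(s)$ of $s\ge0$, with $O(n)$ pieces, such that $b-a$ is nonincreasing and vanishes for $s\ge\|\mathbf z\|_{max_p}$, and*

1. *$F(a)\le F(b)$, with equality if $a>0$;*
2. *$pa+\sum_j(z_j-b)_+\le s$, with equality if $a<b$.*

**Proof** Start at $a=b=z_p$ and lower $a$ to $z_{p+1}$. Then let $[a,b]=\{\theta\ge0:F(\theta)\le w\}$, and raise $w$ from $\|\mathbf z\|_{max_p}$ to $\max\{F(0),F(z_1)\}$. Property 1 holds throughout. The pair $(a,b)$ follows a polygonal path, whose vertices in the second stage occur at values $w=F(z_j)$, $1\le j\le n+1$. Prefix sums, sorting and binary search find all vertices in $O(n\log n)$ operations.

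Along the path, put
$$s=pa+\sum_j(z_j-b)_+=F(b)-p(b-a).$$
This quantity is linear on each segment and runs from $\|\mathbf z\|_{max_p}$ to $0$. It decreases strictly, because the interval $[a,b]$ only grows, and before the end either $a$ is falling or $b<z_1$ is rising. So we can use $s$ as the parameter. For $s>\|\mathbf z\|_{max_p}$, set $a=b=z_p$. ■

**Proof of Theorem 4** Let $a_i,b_i$ be the functions of Lemma 5 for row $i$, and put $T(s)=\sum_i(b_i(s)-a_i(s))$. This function is continuous, nonincreasing and eventually zero. Take $s=0$ if $T(0)\le c$, and otherwise solve $T(s)=c$. In both cases, $T(s)\le c$ and $sT(s)=cs$. We claim that the minimizer is
$$\mathbf X_{ij}=\min\{\mathbf Z_{ij},a_i(s)\}+(\mathbf Z_{ij}-b_i(s))_+.\tag{5}$$

Let $\mathbf z,\mathbf x,\mathbf q$ be corresponding rows of $\mathbf Z$, $\mathbf X$ and $\mathbf Q=\mathbf Z-\mathbf X$, and put $t=b-a$. By property 1,
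$$q_j=(z_j-a)_+-(z_j-b)_+\in[0,t],\qquad\sum_jq_j=F(a)-F(b)+pt\le pt,$$
with equality in the last relation if $a>0$. Weights in $[0,t]$ with total at most $pt$ satisfy $\langle\mathbf q,\mathbf y\rangle\le t\|\mathbf y\|_{max_p}$ for every $\mathbf y$.

Next, $q_j>0$ implies $z_j>a$, and $z_j>b$ implies $q_j=t$. With property 2, this gives
$$\langle\mathbf q,\mathbf x\rangle=t\Big(pa+\sum_j(z_j-b)_+\Big)=ts,\qquad \|\mathbf x\|_{max_p}\le pa+\sum_j(z_j-b)_+\le s.$$
Summing over the rows, we obtain for every $\mathbf X'$
$$\langle\mathbf Q,\mathbf X'\rangle\le cf(\mathbf X'),\qquad\langle\mathbf Q,\mathbf X\rangle=cs\ge cf(\mathbf X).$$
Hence $\mathbf Z-\mathbf X\in c\,\partial f(\mathbf X)$, which is the optimality condition.

To find $s$, sort the $O(n^2)$ breakpoints of $T$, bisect among them, and interpolate on the final piece. Each of the $O(\log n)$ evaluations of $T$ costs $O(n^2)$. The sorting and the $n$ uses of Lemma 5 also cost $O(n^2\log n)$. ■

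For example, take the row $(2,1.1,0.9)$ considered by Li and Lin, with $p=2$, $c=1$ and all other rows zero. Then $[a,b]=[0.5,1.5]$, since $F(0.5)=F(1.5)=3.5$ and $b-a=1$. Formula (5) returns $(1,0.5,0.5)$.
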